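# The Variance Floor of Gaussian Antithetic Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive antithetic sampling learns the covariance of a jointly Gaussian batch in order to reduce the variance of a Monte Carlo average. We ask how far this can go with perfect optimization and unlimited batch size. We prove that the variance can be made $o(1/m)$ in the batch size $m$ if and only if the integrand has the same mean on almost every sphere about the origin. In every dimension, at least a fraction $k!/(2k-1)!!$ of the radial variance of Hermite degree $2k$ survives, and each of these constants is optimal. In particular, the radial variance is not itself a lower bound: in dimension $d$, all but $2^{-\Omega(d)}$ of it can sometimes be removed. We also find the exact optimum for every quadratic integrand, and show that one extra noise coordinate removes the floor.

## 1. Introduction

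An average of $m$ independent samples has variance of order $1/m$. Antithetic sampling (Hammersley & Morton, 1956) keeps the law of each sample but makes the samples dependent, so that their errors partly cancel. No single dependence structure is substantially better than independence for all integrands. Ren, Zhao and Ermon (2019) proved a theorem to this effect and proposed to learn the dependence instead. They write each sample as a function of Gaussian noise and train the joint covariance of that noise on the integrand.

However, training can only find what the family contains. The Gaussian family has on the order of $m^2d^2$ parameters, and it integrates some functions exactly. This raises a question that comes before the choice of optimizer: *for which integrands can a Gaussian antithetic beat the Monte Carlo rate, and how much variance must remain for the others?*

In this paper, we show that the obstruction is the radial part of the integrand, that is, its conditional mean given the norm of the noise. If this part is constant, the rate can be beaten. Otherwise every Gaussian antithetic obeys an explicit floor of order $1/m$.

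It is tempting to conclude that the radial variance simply cannot be reduced. This is true in one dimension, for pairs of samples, for diagonal covariance blocks and for quadratic integrands. Our main construction shows that it is false in general. The non-radial parts of some samples can cancel much of the radial part of others. As the dimension grows, the largest fraction that can be cancelled in each Hermite degree converges to exactly what our floor allows.

## 2. Background

### 2.1. Gaussian Antithetics

Suppose samples are generated as $g(\epsilon)$ with $\epsilon\sim\mathcal N(0,I_d)$. We absorb $g$ into the integrand, so the task is to estimate $\mathbb E f(\epsilon)$ for a square-integrable $f:\mathbb R^d\to\mathbb R$. A Gaussian antithetic of order $m$ (Ren et al., 2019, Definition 1) draws
$$(\epsilon_1,\dots,\epsilon_m)\sim\mathcal N(0,\Sigma),\qquad \Sigma_{ii}=I_d,$$
and returns $\hat\mu_f=\frac1m\sum_i f(\epsilon_i)$. We allow $\Sigma$ to be singular. Requiring $\Sigma\succ0$ does not change the infima below (Appendix A).

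**Definition 1.** *The optimal variance per sample is*
$$V_m(f)=\inf_\Sigma\, m\operatorname{Var}[\hat\mu_f],\qquad V(f)=\inf_m V_m(f).$$

Concatenating independent batches shows that $mV_m(f)$ is subadditive, so $V_m(f)\to V(f)$. Thus $V(f)=0$ means that variance $o(1/m)$ is attainable. Independent sampling gives $V(f)\le\operatorname{Var}f$.

The *radial part* of $f$ is $\bar f=\mathbb E[f(\epsilon)\mid|\epsilon|]$. Its Hermite expansion has only even degrees. We write $r_k(f)$ for the variance of its component of degree $2k$, so that $\operatorname{Var}\bar f=\sum_{k\ge1}r_k(f)$. For example, $r_1(f)=(\mathbb E[(|\epsilon|^2-d)f(\epsilon)])^2/(2d)$.

### 2.2. Known Variance Bounds

Earlier analyses treat scalar blocks, $\Sigma=C\otimes I_d$. Craiu & Meng (2005) study the equicorrelated case. Farell (2026) uses Mehler's formula to show that Hermite degree $n$ contributes to $m\operatorname{Var}[\hat\mu_f]$ with the factor $\frac1m\sum_{i,j}C_{ij}^n$. For even $n$ this is at least one. The inequality $(C_{ij}^2)\succeq\frac1m\mathbf 1\mathbf 1^T$ of Vybíral (2020), refined by Khare (2019), extends this obstruction to signed weights.

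With matrix blocks, even functions are no longer obstructed: exchanging two coordinates negates $x_1^2-x_2^2$. Del Baño Rollin & Lázaro-Camí (2009) exploit this by optimizing pairs $(\epsilon,O\epsilon)$ over orthogonal $O$. For random features, Reid et al. (2024) gain by coupling the norms of the samples, using laws that are not jointly Gaussian. We know of no earlier lower bound that covers general integrands and arbitrary blocks.

## 3. No-Free-Lunch for Gaussian Antithetics

Define
$$A_{d,k}=\frac{d(d+2)\cdots(d+2k-2)}{(2k-1)!!},\qquad \kappa_{d,k}=\frac{A_{d,k}}{\binom{d+k-1}{k}}=\frac{k!}{(2k-1)!!}\prod_{j=0}^{k-1}\frac{d+2j}{d+j}.$$

**Theorem 1 (Variance floor).** *For every square-integrable $f$ and every Gaussian antithetic of any order $m$,*
$$m\operatorname{Var}[\hat\mu_f]\ \ge\ \sum_{k\ge1}\kappa_{d,k}\,r_k(f)\ \ge\ \sum_{k\ge1}\frac{k!}{(2k-1)!!}\,r_k(f).\tag{1}$$

*Proof.* See Appendix B. □

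The dimension-free weights are $1,\frac23,\frac25,\frac8{35},\dots$. The covariance may depend on $f$ in any way. It may also be drawn at random, since we can condition on it. The proof uses the trace–rank inequality that underlies the bounds of Welch (1974) and those of Vybíral and Khare.

There is no other obstruction to a faster rate.

**Theorem 2.** *$V(f)=0$ if and only if $\bar f$ is almost surely constant. In that case, variance $o(1/m)$ is attained by batches $\epsilon_i=O_i\epsilon$ with deterministic orthogonal matrices $O_i$.*

*Proof.* See Appendix B. □

Such batches have covariance of rank $d$. Low-rank parameterizations therefore do not shrink the class of integrands for which the rate can be beaten. Theorems 1 and 2 also hold, with the same proofs, for vector-valued integrands such as gradients, with variances summed over coordinates.

### 3.1. Quadratic Integrands

For quadratics we can compute $V$ exactly. Since $V(-f)=V(f)$, we may assume a nonnegative trace.

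**Theorem 3.** *Let $f(x)=c+b^Tx+x^TQx$, where $Q$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\operatorname{tr}Q\ge0$. Write $\lambda_j^+=\max(\lambda_j,0)$, and choose $\tau\ge0$ so that the numbers $\tilde\lambda_j=\min(\lambda_j^+,\tau)$ sum to $\operatorname{tr}Q$. Then*
$$V(f)=2\sum_j\tilde\lambda_j^2 .$$
*If $b=0$, a batch of size $d$ attains this value.*

*Proof.* See Appendix C. □

Independent sampling gives $|b|^2+2\sum_j\lambda_j^2$. The best antithetic removes the linear term and spends the negative eigenvalues on lowering the largest positive ones. If $Q$ is semidefinite, none of the quadratic variance can be removed.

## 4. Sharpness of the Floor

We have $\kappa_{d,k}=1$ when $d=1$ or $k=1$. Pairs of samples also leave the whole radial variance in place.

**Proposition 1.** *For every square-integrable $f$, $V_2(f)\ge\operatorname{Var}\bar f$.*

*Proof.* See Appendix E. □

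This might suggest that the weights in (1) are an artifact of the proof. The next theorem shows that they are not.

**Theorem 4 (Sharpness).** *Let $k\ge2$, $d\ge k+4$ and $\eta>0$. There is a polynomial $f$ on $\mathbb R^d$, of pure Hermite degree $2k$, with $\operatorname{Var}\bar f=r_k(f)>0$ and*
$$V(f)\le(1+\eta)\,\frac{A_{d,k}}{\binom{d-3}{k}}\,r_k(f).$$

*Proof.* See Appendix D. □

Together, Theorems 1 and 4 give
$$\frac{A_{d,k}}{\binom{d+k-1}{k}}\ \le\ \inf_{f:\,r_k(f)>0}\frac{V(f)}{r_k(f)}\ \le\ \frac{A_{d,k}}{\binom{d-3}{k}}.\tag{2}$$
Both sides tend to $k!/(2k-1)!!$ as $d\to\infty$. For $k=1$, the function $|x|^2$ gives equality in (1). Hence **no dimension-free weight in (1) can be increased, even if all the others are set to zero.**

For quartics in dimension $24$, the upper bound in (2) is already $208/210<1$. For $k=\lfloor d/4\rfloor$, Stirling's formula shows that it is $2^{(\frac34h(1/3)-h(1/4)+o(1))d}$, where $h$ is the binary entropy. So for all large $d$ there are integrands with
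$$0<V(f)\le 2^{-0.12\,d}\operatorname{Var}\bar f .$$

The construction makes one evaluation of $f$ behave like $\binom{d-3}{k}$ independent one-dimensional evaluations. Its covariance is assembled from many antithetic pairs. Most of their correlations are weak, and are tuned so that unwanted interactions decay while the wanted terms are almost unchanged.

## 5. Effect of the Parameterization

### 5.1. Block-Diagonal Covariances

To save parameters, Ren et al. (2019) suggest partitioning the coordinates and making every $\Sigma_{ij}$ block diagonal. This restriction enlarges the obstruction.

**Proposition 2.** *Split $\epsilon=(\epsilon^{(1)},\dots,\epsilon^{(s)})$ and require every $\Sigma_{ij}$ to be block diagonal for this splitting. Let $\tilde f=\mathbb E[f\mid|\epsilon^{(1)}|,\dots,|\epsilon^{(s)}|]$. Variance $o(1/m)$ is attainable if and only if $\tilde f$ is almost surely constant. If all blocks have size one, then $m\operatorname{Var}[\hat\mu_f]\ge\operatorname{Var}\tilde f\ge\operatorname{Var}\bar f$.*

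*Proof.* See Appendix E. □

### 5.2. One Extra Noise Coordinate

The floor depends on the map $g$ that turns noise into samples, and that map is ours to choose.

**Proposition 3.** *For every $d$ there is a map $g_0:\mathbb R^{d+1}\to\mathbb R^d$ that sends $\mathcal N(0,I_{d+1})$ to $\mathcal N(0,I_d)$ and satisfies $V(f\circ g_0)=0$ for every square-integrable $f$.*

*Proof.* See Appendix E. □

The map encodes the radius as an angle, which Gaussian antithetics can then stratify.

## 6. Examples

**Simple integrands.** Ren et al. (2019) test their method on $x^3$ and $e^x+2x\sin x$. The first has $\bar f=0$. The second has $\bar f=\cosh x+2x\sin x$, which carries about $57.6\%$ of its variance. No batch size removes that share.

**Convex integrands.** Suppose a convex $f$ has constant spherical means. Then the inequality $f(x)+f(-x)\ge2f(0)$ is an equality everywhere, so $f$ is also concave. Hence every convex integrand that is not affine has $V(f)>0$.

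**Variational Bayes.** Take a Gaussian posterior with precision $P$ and variational samples $z=z_0+L\epsilon$. The integrand of the evidence lower bound is quadratic, with $Q=(I-L^TPL)/2$. If $LL^T\preceq P^{-1}$, then $Q\succeq0$ and only the linear term can be removed. At the mean-field optimum $L=\operatorname{diag}(P)^{-1/2}$, we have $\operatorname{tr}Q=0$ and $V(f)=0$.

## 7. Conclusion

We characterized the integrands on which Gaussian antithetics can beat the Monte Carlo rate, and found the optimal dimension-free weight of each radial degree in the variance that remains. The results have two limitations. The extremal examples use very large batches and large non-radial parts, so they describe the limits of the family and are not practical samplers. Also, (2) does not determine the best constant in a fixed dimension. In particular, for fixed $d\ge2$ we do not know whether $V(f)/\operatorname{Var}\bar f$ is bounded away from zero.

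## Appendix A. Tensor Form of the Variance

We use the Hermite expansion (Janson, 1997). Every square-integrable $f$ has a unique expansion $f=\sum_n\mathcal H_n(F_n)$ with symmetric tensors $F_n\in\operatorname{Sym}^n(\mathbb R^d)$. The linear map $\mathcal H_n$ sends $u^{\otimes n}$ to $\mathrm{He}_n(\langle u,\cdot\rangle)$ for each unit vector $u$. Different degrees are orthogonal, and $\mathbb E\,\mathcal H_n(F)^2=n!\|F\|^2$.

The admissible covariances are exactly those of the form $\Sigma_{ij}=U_i^TU_j$, where the $U_i:\mathbb R^d\to H$ are linear isometries into a Euclidean space. We may take $\epsilon_i=U_i^TZ$ with $Z$ standard Gaussian in $H$. Write $UF$ for $U^{\otimes n}F$. Then $\mathcal H_n(F)(U^TZ)=\mathcal H_n(UF)(Z)$, and therefore
$$m\operatorname{Var}[\hat\mu_f]=\frac1m\sum_{n\ge1}n!\,\Big\|\sum_iU_iF_n\Big\|^2.\tag{3}$$
The $n$th term is a polynomial in $\Sigma$ and is at most $m\,n!\|F_n\|^2$. So (3) is continuous in $\Sigma$. Replacing $\Sigma$ by $(1-t)\Sigma+tI$ and letting $t\downarrow0$ shows that positive definiteness does not affect the infimum.

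We view a tensor of order $2k$ as a matrix on $H^{\otimes k}$. Its trace is determined by
$$\operatorname{tr}(y_1\otimes\dots\otimes y_{2k})=\prod_{t=1}^k\langle y_t,y_{k+t}\rangle,$$
and is preserved by isometries.

Let $J$ be the symmetric tensor of the polynomial $|x|^{2k}$ on $\mathbb R^d$. Then $\langle F,J\rangle=\operatorname{tr}F$ for symmetric $F$. Wick's formula gives $\mathbb E\langle F,\epsilon^{\otimes2k}\rangle=(2k-1)!!\operatorname{tr}F$. Taking $F=J$ yields $\|J\|^2=A_{d,k}$.

The function $\bar f$ is the Haar average of $f\circ O$ over $O(d)$. This average annihilates the odd degrees and projects $F_{2k}$ orthogonally onto the span of $J$. Hence
$$r_k(f)=(2k)!\,(\operatorname{tr}F_{2k})^2/A_{d,k}.\tag{4}$$

The following lemma lets us place orthogonal pieces of an integrand independently of one another.

**Lemma 1.** *Let $\mathbb R^d=E_1\oplus\dots\oplus E_s$ be an orthogonal decomposition, and let $F=\sum_tF^{(t)}$ with $F^{(t)}\in\operatorname{Sym}^n(E_t)$, $n\ge1$. For $i\le N$ and $t\le s$, let $U_i^{(t)}:E_t\to H$ be any isometries, and put $T=\sum_{i,t}U_i^{(t)}F^{(t)}$. Then $f=\mathcal H_n(F)$ has a Gaussian antithetic of order $m=sN$ with $m\operatorname{Var}[\hat\mu_f]=n!\|T\|^2/N$.*

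*Proof.* Take $s$ orthogonal copies of $H$. For $i\le N$ and $j\le s$, let $W_{ij}$ map each $E_t$ by $U_i^{(t)}$ into copy $j+t\pmod s$. Distinct $E_t$ go to distinct copies, so $W_{ij}$ is an isometry. The tensor $\sum_{i,j}W_{ij}F$ is a sum of $s$ orthogonal copies of $T$. Now apply (3). □

## Appendix B. Proofs of Theorems 1 and 2

**Theorem 1.** Let $T=\sum_iU_iF_{2k}$. This is a symmetric matrix with trace $m\operatorname{tr}F_{2k}$. The range of its $i$th summand lies in $U_i^{\otimes k}\operatorname{Sym}^k(\mathbb R^d)$, so $\operatorname{rank}T\le m\binom{d+k-1}{k}$. Cauchy–Schwarz applied to the nonzero eigenvalues gives
$$\|T\|^2\ge\frac{m\,(\operatorname{tr}F_{2k})^2}{\binom{d+k-1}{k}}.$$
Insert this in (3), discard the odd degrees, and use (4). □

**Theorem 2.** If $\bar f$ is not constant, then some $r_k(f)$ is positive, and Theorem 1 gives $V(f)>0$.

Conversely, after subtracting a constant, assume $\bar f=0$. We use stratified sampling on the group $O(d)$. Norms are taken in $L^2(\mathcal N(0,I_d))$.

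The map $O\mapsto f\circ O$ is continuous into $L^2$. This is clear for polynomials, and follows for all $f$ by density. Given $\eta>0$, compactness therefore gives a partition of $O(d)$ into Borel cells $C_1,\dots,C_s$, on each of which $\|f\circ O-f\circ O'\|\le\eta$.

Discard the null cells. Let $p_j$ be the Haar measure of $C_j$, and let $h_j$ be the mean of $f\circ O$ over $C_j$. Then $\sum_jp_jh_j=0$ and $\|h_j\|\le\|f\|$. Draw $m_j=\lfloor mp_j\rfloor$ matrices from normalized Haar measure on each $C_j$, all independently. Complete the list to length $m$ with at most $s$ identity matrices. The random function $S=\sum_if\circ O_i$ satisfies
$$\mathbb E_OS=\sum_j(m_j-mp_j)h_j+\Big(m-\sum_jm_j\Big)f,\qquad \mathbb E_O\|S-\mathbb E_OS\|^2\le m\eta^2 .$$
So some realization has $\|S\|^2\le m\eta^2+4s^2\|f\|^2$. For this realization, $m\operatorname{Var}[\hat\mu_f]\le\eta^2+4s^2\|f\|^2/m$. Let $m\to\infty$, and then $\eta\to0$. □

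## Appendix C. Proof of Theorem 3

Here $F_1=b$ and $F_2=Q$. A suitable $\tau$ exists by continuity. Write $B=\sum_j\tilde\lambda_j^2$.

**Lower bound.** Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $Q$, and let $T=\sum_iU_iQU_i^T$. Let $P_j$ be the orthogonal projection onto the span of $\{U_ie_l:i\le m,\ l\le j\}$. These projections are nested, and $\operatorname{rank}P_j\le mj$. Moreover,
$$\langle P_j,T\rangle=m\operatorname{tr}Q-\sum_i\sum_{l>j}\lambda_l\,|(I-P_j)U_ie_l|^2\ \ge\ m\Big(\operatorname{tr}Q-\sum_{l>j}\lambda_l^+\Big).$$

Put $\Delta_j=\tilde\lambda_j-\tilde\lambda_{j+1}\ge0$, with $\tilde\lambda_{d+1}=0$. If $\Delta_j>0$, then every $l$ with $j<l\le d$ has $\tilde\lambda_l<\tau$, and so $\tilde\lambda_l=\lambda_l^+$. In that case $\langle P_j,T\rangle\ge m\sum_{l\le j}\tilde\lambda_l$. For $Y=\sum_j\Delta_jP_j$ we obtain
$$\langle Y,T\rangle\ge mB,\qquad \|Y\|^2\le m\sum_{j,j'}\Delta_j\Delta_{j'}\min(j,j')=mB .$$
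Thus $\|T\|^2\ge mB$, and (3) gives $V(f)\ge2B$.

**Upper bound.** We first find unit vectors $u_j$ with $\|\sum_j\lambda_ju_ju_j^T\|^2=B$. Let $\nu=\sum_{\lambda_j<0}|\lambda_j|$. If $\nu=0$, take the $u_j$ orthonormal.

Otherwise, let $\lambda_1,\dots,\lambda_s$ be the eigenvalues larger than $\tau$. By the choice of $\tau$, we have $\sum_{j\le s}(\lambda_j-\tau)=\nu$. Hence $(\tau+\nu,\tau,\dots,\tau)$ majorizes $(\lambda_1,\dots,\lambda_s)$.

Horn (1954) proved that if one real vector majorizes another, then some real symmetric matrix has the first as its spectrum and the second as its diagonal. Here that matrix is positive semidefinite. So it is the Gram matrix of vectors $\sqrt{\lambda_j}\,u_j\in\mathbb R^s$ with $|u_j|=1$. The matrix $\sum_{j\le s}\lambda_ju_ju_j^T$ has the same spectrum, so it equals $\tau I_s+\nu ww^T$ for a unit vector $w$. Set $u_j=w$ whenever $\lambda_j<0$, and give each remaining index a new orthogonal direction. The resulting sum has squared norm $B$.

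Apply Lemma 1 with $N=1$ and $E_j=\mathbb Re_j$. This gives $d$ isometries $U_i$ for which the quadratic term of (3) is $2B$, which settles the case $b=0$.

For general $b$, let $w_1,\dots,w_p$ be the unit vertices of a centered regular simplex. Use the $dp$ isometries $x\mapsto U_ix\otimes w_l$. The linear term of (3) vanishes, and the quadratic term is multiplied by $\frac1p\sum_{l,l'}\langle w_l,w_{l'}\rangle^2=\frac{p}{p-1}$. Let $p\to\infty$. □

## Appendix D. Proof of Theorem 4

Put $n=d-3\ge k+1$ and $M=\binom nk$.

### Step 1. A tensor that is diagonal on $M$ directions

*Claim.* There are $v_1,\dots,v_M\in\mathbb R^n$ and $G\in\operatorname{Sym}^{2k}(\mathbb R^n)$ such that
$$\sum_cv_cv_c^T=I_n,\qquad\langle G,\,v_c^{\otimes k}\otimes v_{c'}^{\otimes k}\rangle=\mathbb 1[c=c'].\tag{5}$$

We adapt the annihilating polynomial of a few-distance set (Delsarte et al., 1977). The extra requirement here is that $G$ be symmetric in all $2k$ positions.

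For $0\le j\le k$, let $G_j$ be the symmetrization of $I_n^{\otimes j}\otimes\mathbf 1^{\otimes(2k-2j)}$. For $k$-subsets $S,S'$ of $[n]$ with $t=|S\cap S'|$,
$$\langle G_j,\,\mathbf 1_S^{\otimes k}\otimes\mathbf 1_{S'}^{\otimes k}\rangle=\sum_{l=0}^jp_{jl}\,k^{2k-j-l}\,t^l .$$
Here $p_{jl}$ is the probability that exactly $l$ of $j$ uniformly random disjoint pairs in $[2k]$ join the first half to the second. Since $p_{jj}>0$, these polynomials in $t$ span all polynomials of degree at most $k$. So some linear combination $G^0$ of the $G_j$ gives the value $\binom tk=\mathbb 1[S=S']$.

Because $k<n$, the vectors $\mathbf 1_S$ span $\mathbb R^n$. Hence $W=\sum_S\mathbf 1_S\mathbf 1_S^T$ is positive definite. The vectors $W^{-1/2}\mathbf 1_S$ and the tensor $G=(W^{1/2})^{\otimes2k}G^0$ satisfy (5).

### Step 2. Products of antithetic pairs

Fix an integer $q\ge k$. A *letter* is a pair $a=(c,s)\in\mathcal A=[M]\times[q]$, and $c$ is its *colour*. Put $v_a=v_c/\sqrt q$, so that $\sum_av_av_a^T=I_n$.

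A *word* is a sequence $\mathbf a=(a_1,\dots,a_{2k})$ of letters. For $\rho\in[-1,1]^{\mathcal A}$, write
$$G_{\mathbf a}=\langle G,\,v_{a_1}\otimes\dots\otimes v_{a_{2k}}\rangle,\qquad\rho^{\mathbf a}=\prod_{t=1}^{2k}\rho_{a_t}.$$

Let $\mathcal R$ be a finite list of vectors in $[-1,1]^{\mathcal A}$, with repetitions allowed. We choose it in Step 3. Index the samples by $i\in\{0,1\}^{\mathcal R}$, and let $N=2^{|\mathcal R|}$ be their number. For $r\in[-1,1]$, put $\xi_0(r)=(1,0)$ and $\xi_1(r)=(r,\sqrt{1-r^2})$. With orthonormal vectors $e_a$, define
$$u_{a,i}=e_a\otimes\bigotimes_{\rho\in\mathcal R}\xi_{i_\rho}(\rho_a),\qquad U_ix=\sum_a\langle v_a,x\rangle\,u_{a,i}.$$
Vectors with different letters are orthogonal, and $\langle u_{a,i},u_{a,j}\rangle=\prod_{\rho:\,i_\rho\ne j_\rho}\rho_a$. In particular, each $U_i$ is an isometry. We have
$$\sum_iU_iG=\sum_{\mathbf a}G_{\mathbf a}T_{\mathbf a},\qquad T_{\mathbf a}=\sum_iu_{a_1,i}\otimes\dots\otimes u_{a_{2k},i}.$$
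The tensors $T_{\mathbf a}$ are mutually orthogonal, and
$$\frac{\|T_{\mathbf a}\|^2}{N}=\prod_{\rho\in\mathcal R}(1+\rho^{\mathbf a})\le\exp\Big(\sum_{\rho\in\mathcal R}\rho^{\mathbf a}\Big).\tag{6}$$

### Step 3. Choosing the correlations

Call a word *thin* if it does not contain $k$ distinct letters of one colour. The other words are of three kinds:

- *pure*: only one colour occurs;
- *split*: two colours occur, in $k$ positions each;
- *mixed*: neither pure nor split.

By (5), $G_{\mathbf a}=q^{-k}$ for pure words and $G_{\mathbf a}=0$ for split words.

A mixed word has a *main colour* with at least $k$ distinct letters. This colour occupies at most $2k-1$ positions, and every other colour occupies at most $k-1$. The word contains at least $k+1$ distinct letters, so some letter occurs exactly once.

Let $0<\delta<1$ and $L=\lceil\delta^{-2k+1/2}\rceil$, and let $L'$ be a positive integer. The list $\mathcal R$ has two parts.

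**(a)** For each mixed word $\mathbf b$, let $\rho[\mathbf b]$ equal $\delta$ on all letters of its main colour, $1$ on the other letters of $\mathbf b$, and $0$ elsewhere. For each sign vector $\sigma\in\{\pm1\}^{\mathcal A}$ *other than the all-plus vector*, include $L$ copies of the entrywise product $\sigma\rho[\mathbf b]$.

**(b)** For each thin word, include $L'$ copies of the indicator vector of its set of letters.

The use of many slightly biased bits in (a) is inspired by the niveau sets of Ruzsa (1991).

If $\mathbf a$ is not thin, its letters do not all occur in any one thin word. So part (b) contributes nothing to the sum in (6).

Let $\mathbf a$ be mixed. Some letter occurs exactly once, so $\sigma^{\mathbf a}$ sums to $0$ over all sign vectors, and to $-1$ over those used in (a). Hence
$$\sum_{\rho\in\mathcal R}\rho^{\mathbf a}=-L\sum_{\mathbf b\text{ mixed}}\rho[\mathbf b]^{\mathbf a}\le-L\,\rho[\mathbf a]^{\mathbf a}\le-L\delta^{2k-1}\le-\delta^{-1/2}.$$

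Let $\mathbf a$ be pure. If its colour is the main colour of $\mathbf b$, then $\rho[\mathbf b]^{\mathbf a}=\delta^{2k}$. Otherwise $\rho[\mathbf b]$ is nonzero on at most $k-1$ letters of that colour, while $\mathbf a$ has at least $k$ distinct letters. Then $\rho[\mathbf b]^{\mathbf a}=0$. Hence
$$\sum_{\rho\in\mathcal R}\rho^{\mathbf a}\le CL\delta^{2k}\le2C\sqrt\delta,\qquad C=2^{|\mathcal A|}|\mathcal A|^{2k}.$$

Write $\sum_iU_iG=T_{\rm main}+T_{\rm thin}$, where $T_{\rm thin}$ collects the thin words. Both tensors are symmetric, because thinness is invariant under permuting positions. There are at most $Mq^{2k}$ pure words, and $\sum_{\mathbf a}G_{\mathbf a}^2=\|G\|^2$. Therefore, for every $L'$,
$$\|T_{\rm main}\|^2/N\le Me^{2C\sqrt\delta}+\|G\|^2e^{-1/\sqrt\delta}.\tag{7}$$

Next, $\operatorname{tr}T_{\mathbf a}=N$ if the two halves of $\mathbf a$ coincide, and $\operatorname{tr}T_{\mathbf a}=0$ otherwise. A word with equal halves fails to be thin exactly when its first half consists of $k$ distinct letters of one colour. Thus
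$$\operatorname{tr}T_{\rm main}=NM\alpha_q,\qquad\alpha_q=\frac{q(q-1)\cdots(q-k+1)}{q^k}.\tag{8}$$

### Step 4. Cancelling the thin part with three more coordinates

The tensor $T_{\rm thin}$ may have a very large norm, but it has few terms. Let $\mathbf a$ be thin. Since $\xi_0(1)=\xi_1(1)$, the summands of $T_{\mathbf a}$ do not depend on the $L'$ bits of $i$ assigned to $\mathbf a$ in part (b). So $T_{\mathbf a}$ is a linear combination of $N2^{-L'}$ elementary tensors.

By polarization, the symmetrization of an elementary tensor of order $2k$ is a linear combination of at most $4^k$ tensor powers. As $T_{\rm thin}$ is symmetric, we can write
$$T_{\rm thin}=\sum_{j=1}^R\omega_j\,x_j^{\otimes2k},\qquad|x_j|=1,\qquad R\le4^k|\mathcal A|^{2k}\,2^{-L'}N .$$
Fix $L'$ so large that this bound gives $(2k+1)R\le N/2$.

Enlarge the ambient space by two new orthonormal directions $w,w'$. Put $\beta=\frac1N\sum_j\omega_j$. Then
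$$T_{\rm thin}-N\beta\,w^{\otimes2k}=\sum_j\omega_j\big(x_j^{\otimes2k}-w^{\otimes2k}\big).$$

Define the symmetric tensor
$$[y,z]=\sum_{t=1}^{2k}y^{\otimes(t-1)}\otimes z\otimes y^{\otimes(2k-t)},$$
which is linear in $z$. With $y(\phi)=w\cos\phi+x_j\sin\phi$, we have
$$x_j^{\otimes2k}-w^{\otimes2k}=\int_0^{\pi/2}[y(\phi),y'(\phi)]\,d\phi .$$
The integrand lies in the space of symmetric tensors of order $2k$ on a plane, which has dimension $2k+1$. So the integral is a linear combination of at most $2k+1$ values of the integrand. Padding with zero coefficients, we obtain orthonormal pairs $(y_j,z_j)$ and real numbers $t_j$ with
$$T_{\rm thin}=N\beta\,w^{\otimes2k}+\sum_{j=1}^{N/2}t_j\,[y_j,z_j].\tag{9}$$

Choose $\Lambda>\max_j|t_j|$. On $\mathbb R^d=\mathbb R^n\oplus\mathbb R^2\oplus\mathbb R$, define
$$F=G+\Lambda\,[e_{n+1},e_{n+2}]-\beta\,e_{n+3}^{\otimes2k},\qquad f=\mathcal H_{2k}(F).$$
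We specify $N$ isometries on each of the three summands:

- On $\mathbb R^n$, use the $U_i$.
- On $\mathbb R^2$, for each $j\le N/2$ and each choice of sign, use
$$e_{n+1}\mapsto y_j,\qquad e_{n+2}\mapsto-\frac{t_j}{2\Lambda}\,z_j\pm\sqrt{1-\frac{t_j^2}{4\Lambda^2}}\;w' .$$
- On $\mathbb R$, use $e_{n+3}\mapsto w$ all $N$ times.

The first family contributes $T_{\rm main}+T_{\rm thin}$. The second contributes $-\sum_jt_j[y_j,z_j]$, and the third contributes $-N\beta w^{\otimes2k}$. By (9), the total is exactly $T_{\rm main}$.

Isometries preserve traces, so $N\operatorname{tr}F=\operatorname{tr}T_{\rm main}$. By (8), $\operatorname{tr}F=M\alpha_q>0$. Lemma 1, (4) and (7) now give
$$\frac{V(f)}{r_k(f)}\le\frac{A_{d,k}}{M^2\alpha_q^2}\Big(Me^{2C\sqrt\delta}+\|G\|^2e^{-1/\sqrt\delta}\Big).$$
Choose $q$ large, and then $\delta$ small. The right side is then at most $(1+\eta)A_{d,k}/M$. □

## Appendix E. Proofs of the Propositions

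**Proposition 1.** Take a singular value decomposition $\Sigma_{12}=O_1DO_2^T$. The diagonal entries of $D$ lie in $[0,1]$. Put $X=O_1^TF_{2k}$ and $Y=O_2^TF_{2k}$.

For $t\in[0,1]$ we have $x^2+y^2+2txy\ge\frac12(x+y)^2$, since this is linear in $t$ and holds at both endpoints. Applying it entrywise gives
$$\|U_1F_{2k}+U_2F_{2k}\|^2=\|X\|^2+\|Y\|^2+2\langle X,D^{\otimes2k}Y\rangle\ge\tfrac12\|X+Y\|^2\ge\frac{2(\operatorname{tr}F_{2k})^2}{A_{d,k}}.$$
The last step is Cauchy–Schwarz against $J$. Now use (3) and (4). □

**Proposition 2.** Let the blocks have sizes $d_1,\dots,d_s$. We may take $U_i=\bigoplus_tU_i^{(t)}$, with orthogonal target spaces for different $t$. Expand $f$ in Hermite polynomials in each block separately. Then (3) holds with a sum over nonzero multidegrees $(n_1,\dots,n_s)$, with weights $\prod_tn_t!$ and coefficient tensors in $\bigotimes_t\operatorname{Sym}^{n_t}(\mathbb R^{d_t})$.

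In multidegree $(2k_1,\dots,2k_s)$, the coefficient $F$ is a symmetric matrix on $\bigotimes_t\operatorname{Sym}^{k_t}(\mathbb R^{d_t})$. The invariants of $\prod_tO(d_t)$ are spanned by the tensor product of the tensors $J$ of the blocks. So this component of $\tilde f$ has variance $(\operatorname{tr}F)^2\prod_t\big((2k_t)!/A_{d_t,k_t}\big)$.

The trace–rank argument of Appendix B shows that this multidegree contributes at least $\prod_t\kappa_{d_t,k_t}$ times that variance to $m\operatorname{Var}[\hat\mu_f]$. Here $A_{d,0}=\kappa_{d,0}=1$. The factor is positive, and it equals one when every $d_t=1$. Also $\operatorname{Var}\tilde f\ge\operatorname{Var}\bar f$, because $\bar f$ is a conditional expectation of $\tilde f$.

If $\tilde f$ is constant, the proof of Theorem 2 applies with $\prod_tO(d_t)$ in place of $O(d)$, and it produces block-diagonal covariances. □

**Proposition 3.** Let $(x,y)\in\mathbb R^d\times\mathbb R$ be standard Gaussian. The ratio $y/|x|$ has a continuous law and is independent of $x/|x|$. Let $\Psi$ be the increasing map that transports this law to the $\chi_d$ law, and set
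$$g_0(x,y)=\Psi(y/|x|)\,\frac{x}{|x|}.$$
Its direction is uniform, and its norm is an independent $\chi_d$ variable. So $g_0(x,y)\sim\mathcal N(0,I_d)$.

The map $g_0$ is constant along rays. Hence $f\circ g_0$ is independent of $|(x,y)|$, and its radial part is constant. Theorem 2 in dimension $d+1$ gives $V(f\circ g_0)=0$. □
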